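# The Exact Price of Adaptation in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the one-coin Dawid–Skene model with $m$ workers of known abilities $p$, Gao, Lu and Zhou showed that the optimal misclassification rate has exponent $mI(p)$. We determine how much of this exponent survives when the abilities must be learned from the $n$ items being labeled and error rates can be as small as $\rho\le 1/n$. The best fraction that can be guaranteed is $2/\big(1+\log(1/\rho)/\log n\big)$. We also find the exact exponent of a weaker oracle, which knows the abilities only up to a permutation, and show that this too is out of reach. Its best attainable fraction is $2/\big(1+\sqrt{\log(1/\rho)/\log n}\big)$ when $\log(1/\rho)=o(n)$, and $2\sqrt{(\log_2 n)/n}$ once $\rho\le4^{-n}$. These constants are asymptotically sharp for crowds with no adversarial workers and a mild lower bound on mean ability. The matching estimators give a special weight to workers who make no mistakes.

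## 1 Introduction

Crowdsourced labels come from workers of very different quality, and a good aggregation rule weights each worker by ability. Under the model of Dawid and Skene [4], Gao, Lu and Zhou [6] found the exact error exponent when the abilities are known. For the one-coin model it is $mI(p)$, where
$$I(p)=-\frac1m\sum_{i=1}^m\log\Big(2\sqrt{p_i(1-p_i)}\Big).$$
They also showed that a plug-in rule meets this rate in probability when all abilities lie in $[\rho,1-\rho]$ and the number of items is at least $\rho^{-2}I(p)^{-2}$, up to logarithmic factors.

Restrictions on how good a worker may be are common. The spectral method of [13] assumes a lower bound on the confusion probabilities. The projected EM algorithm of [7] truncates the estimated abilities, and the truncation appears in its exponent. With labeled training data, the a priori bound of [1] for plug-in weights requires many expected mistakes from every worker. That paper also remarks that no empirical rule is uniformly optimal.

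Since better workers should only help, one may suspect that such restrictions are artifacts of the analysis. Ndaoud [10] found the sharp cost of unknown parameters in Gaussian mixtures, but that cost is caused by weak signals. We know of no earlier result that determines the cost caused by very accurate workers.

**Main Contribution.** We prove that the restriction is necessary and compute exactly what is lost without it. A data-driven rule can attain the exponent $mI(p)$ in risk if and only if $n\ge\rho^{-1+o(1)}$. Below this threshold there are two separate losses. The first comes from not knowing which worker has which ability, and we describe it by an explicit exponent $mI_n(p)$. The second comes from not knowing the list of abilities. We construct two crowds such that every estimator falls short of $mI_n(p)$ on one of them, by a factor that can be as large as $\frac12\sqrt{n/\log_2n}$. We then show that this example is the worst possible, including the constant, over the whole range of $\rho$.

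Section 2 describes the model and Section 3 states the main results. Section 4 gives the example and the optimal estimators. Section 5 discusses consequences and limitations, and Section 6 contains the proofs.

## 2 Problem Setting

There are $m$ workers and $n$ items with labels $y\in\{1,2\}^n$. The answers $X_{ij}\in\{1,2\}$ are independent, and $\mathbb P_{p,y}(X_{ij}=y_j)=p_i$. We write $q_i=1-p_i$ for the error rate of worker $i$ and $X_i$ for that worker's row of answers. The risk and the exponent of an estimator $\hat y$ are
$$\mathcal R(\hat y,p)=\max_y\frac1n\sum_{j=1}^n\mathbb P_{p,y}(\hat y_j\ne y_j),\qquad \mathcal E(\hat y,p)=-\frac1m\log\mathcal R(\hat y,p).$$
For $0<\rho\le1/4$ and $\nu>0$, we consider the crowds
$$\mathcal P=\Big\{p\in[\tfrac12,1-\rho]^m:\ \frac1m\sum_{i=1}^m(2p_i-1)\ge\nu\Big\}.$$
Put
$$N=\log n,\qquad L=\max\{\log(1/\rho),\,N\}.$$
All limits are taken as $n\to\infty$, with $m,\rho,\nu$ depending on $n$. Throughout, we assume
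$$\nu\to0,\qquad N^2=o(n\nu^2),\qquad L=o(m\nu^2).\tag{1}$$
The first condition makes $\mathcal P$ large enough to contain our examples. The second ensures that the mean ability is visible from $n$ items. The third corresponds to the assumption $\log(1/\rho)=o(mI(p))$ in [6, Corollary 3.1]. If $1/\rho$ is polynomial in $n$, then (1) allows $m$ to be polylogarithmic in $n$ or arbitrarily larger.

## 3 Main Results

For an error rate $q\in(0,1/2]$, write $w=1-2q$ and define
$$\beta(q)=-\log\big(2\sqrt{q(1-q)}\big),\qquad g(q)=\log\frac{1-q}{q},$$
$$a(q)=-n\log(1-q),\qquad c(q)=a(q)+g(q).$$
Thus $I(p)$ is the average of the $\beta(q_i)$. A worker answers every item correctly with probability $e^{-a(q)}$, and errs on one specified item and no other with probability $e^{-c(q)}$. Let
$$u_\theta(q)=\min\{\beta(q),\ a(q)+\theta,\ c(q)-\theta\},\qquad I_n(p)=\max_{\theta\in\mathbb R}\frac1m\sum_{i=1}^m u_\theta(q_i).\tag{2}$$

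We first consider an oracle that is given the list of abilities but not their assignment to workers. Benchmarks of this kind go back to Robbins [12]. Let $p_\sigma$ denote $p$ rearranged by a permutation $\sigma$.

**Theorem 3.1.** *Uniformly over $p\in\mathcal P$,*
$$\inf_{\hat y}\max_\sigma\mathcal R(\hat y,p_\sigma)=\exp\big(-(1+o(1))\,mI_n(p)\big).$$

The three terms in (2) are three ways for a worker to help confuse $y$ with a labeling $y'$ that differs on one item. The worker can answer that item like a fair coin, report exactly $y$, or report exactly $y'$. The last two groups cancel when they have equal size, and $\theta$ is the Lagrange multiplier for this constraint. If every $q_i\ge1/n$, then $I_n(p)=I(p)$.

Chen and Wang [3] characterized error exponents for testing under an unknown permutation by a convex program, for a fixed alphabet and finitely many fixed sensor types. Here the alphabet has size $2^n$, the abilities vary with $n$, and the answer is a one-dimensional maximum.

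Our main result gives the largest fraction of $I_n(p)$ that a single estimator can guarantee. This is the competitive minimax criterion of Feder and Merhav [5]. Define
$$r(q)=\frac{2\beta(q)}{w\,g(q)},\qquad \Lambda=\max\Big\{N,\ \sup_{0<q\le1/2}r(q)\min\{L,\,2a(q)\}\Big\},\tag{3}$$
where $r(1/2)=1/2$ by continuity.

**Theorem 3.2.** *We have*
$$\sup_{\hat y}\inf_{p\in\mathcal P}\frac{\mathcal E(\hat y,p)}{I_n(p)}=\frac{2+o(1)}{1+\sqrt{\Lambda/N}}.$$
*In particular, up to a factor $1+o(1)$, this ratio equals*
$$\begin{cases}1,&\rho\ge1/n,\\[1mm] \dfrac{2}{1+\sqrt{\log(1/\rho)/\log n}},&\rho\le 1/n\ \text{ and }\ \log(1/\rho)=o(n),\\[4mm] 2\sqrt{(\log_2n)/n},&\rho\le4^{-n}.\end{cases}$$

In the last regime the attainable fraction decreases as items are added. More items let the oracle identify its experts with greater confidence, whereas the data cannot certify an error rate much below $1/n$.

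The comparison with the exponent of [6] also has an exact answer.

**Theorem 3.3.** *We have*
$$\sup_{\hat y}\inf_{p\in\mathcal P}\frac{\mathcal E(\hat y,p)}{I(p)}=\frac{2+o(1)}{1+L/N}.$$

Hence each of the exponents $I(p)$ and $I_n(p)$ is attainable uniformly over $\mathcal P$ if and only if $\log(1/\rho)\le(1+o(1))\log n$. For example, when $\rho=n^{-4}$, the best guarantees are $2/5$ of $I(p)$ and $2/3$ of $I_n(p)$.

## 4 Adaptive Estimation

### 4.1 Two Conflicting Crowds

Fix $q_0\in(0,1/2)$, let $x\in[N,\sqrt{N\Lambda}]$, and put $k=\lfloor2m\beta(q_0)/x\rfloor$. Both crowds consist of $k$ experts and $m-k$ ordinary workers with error rate $q_0$. The experts have error rate $\rho$ in the crowd $p^A$ and error rate $1/n$ in the crowd $p^B$.

Suppose that the experts agree on every item and the ordinary workers contradict them on one item. Following the experts is too risky under $p^B$, and overruling them is too risky under $p^A$.

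**Theorem 4.1.** *Suppose that $\rho\le1/n$ and that $L/n$ has a limit in $[0,\infty]$. For every $\eta>0$ there is a constant $q_0$ such that, for all large $n$, both crowds lie in $\mathcal P$ and every estimator satisfies*
$$\frac{\mathcal E(\hat y,p^B)}{I_n(p^B)}\le(1+\eta)\frac{2N}{N+x}\qquad\text{or}\qquad\frac{\mathcal E(\hat y,p^A)}{I_n(p^A)}\le(1+\eta)\frac{2x}{x+\Lambda}.$$

The proof is an asymmetric two-point argument, in the spirit of the adaptation lower bounds of Lepski [9] and Brown and Low [2]. The two bounds coincide at $x=\sqrt{N\Lambda}$.

### 4.2 Optimal Estimators

Our estimators have three parameters: a weight $b\ge N$, a penalty $\tau>0$, and a function $\chi$ that is either the constant $1$ or the function $r$. Let $h=\chi g$ and $w_*=N/\sqrt n$. A worker with $d$ apparent mistakes receives the weight
$$\phi(d)=\begin{cases}b,&d=0,\\ h(d/n),&1\le d\le n(1-w_*)/2,\\ 0,&\text{otherwise}.\end{cases}$$
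For $\chi=1$, the middle line is the empirical version of the log-odds weight of Nitzan and Paroush [11]. Let $d_H$ be the Hamming distance and define
$$T_j(z)=\sum_{i=1}^m\Big[\mathbb I\{X_{ij}=z_j\}\,\phi\big(d_H(X_i,z)\big)-\tau\,d_H(X_i,z)\Big].\tag{4}$$
The estimate $\hat y_j$ is the $j$th coordinate of a maximizer of $T_j$ over $z\in\{1,2\}^n$.

Put $\omega=\min\{N,\sqrt{m\nu^2/L}\}$, which tends to infinity by (1). The optimal ratios are attained with the following choices.

* **Theorem 3.2:** $b=\sqrt{N\Lambda}$ and $\tau=\nu\Lambda/(\omega L)$, with $\chi=1$ if $L\le\sqrt n$ and $\chi=r$ otherwise.
* **Theorem 3.3:** $b=N$, $\tau=\nu/\omega$ and $\chi=1$.

When $\rho\le1/n$, a flawless record is consistent with any log-odds between about $\log n$ and $\log(1/\rho)$. For $L=o(n)$, the first estimator gives such a record the geometric mean of these extremes. Its weight never exceeds $\sqrt{(\log 2)\,n\log n}$, however small $\rho$ is.

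## 5 Discussion

In Sections 5.1 and 5.2 we assume $L/N\to\infty$. We apply Theorem 4.1 along subsequences on which $L/n$ converges.

### 5.1 EM and Plug-in Rules

Consider any estimator, such as a version of EM, whose exponent is at least $(1-o(1))I(p)$ uniformly over the crowds in $\mathcal P$ with all $q_i\ge1/n$. Take $x=(1+\delta)N$ in Theorem 4.1, with $\eta$ small compared with $\delta$. The first alternative is then excluded. Letting $\delta\to0$ shows that on some crowd the exponent is at most
$$(2+o(1))\frac N\Lambda\,I_n(p).$$
Insisting on the exact exponent wherever the error rates are at least $1/n$ therefore reduces the worst-case fraction from order $\sqrt{N/\Lambda}$ to at most order $N/\Lambda$.

### 5.2 Majority Voting

The exponent of majority voting found in [6, Theorem 5.1] is
$$J(p)=-\min_{0<t\le1}\frac1m\sum_{i=1}^m\log(p_it+q_i/t).$$
It is natural to require that an estimator never do worse than this. Since $J$ is nondecreasing in each $p_i$, we have $J(p^B)\ge\beta(q_0)$. Also,
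$$I_n(p^B)\le\beta(q_0)+\frac{kN}{2m}\le\beta(q_0)\frac{N+x}{x}.$$
Now take $x=(2+\delta)N$ in Theorem 4.1 and let $\delta\to0$. Any estimator with exponent at least $(1-o(1))J(p)$ uniformly over $\mathcal P$ has exponent at most $(4+o(1))(N/\Lambda)I_n(p)$ on some crowd. Thus every estimator that attains the ratio in Theorem 3.2 must lose to majority voting on some crowd.

### 5.3 Scope

Our lower bounds use two labelings that differ on a single item, so they remain valid when the other $n-1$ labels are revealed. They also apply to any larger model containing $\mathcal P$, including the binary Dawid–Skene model. The matching upper bounds are proved only for the one-coin model with $p_i\ge1/2$. They use a maximization over $2^n$ labelings, and we do not claim an efficient algorithm.

All our results concern the risk, which is the criterion of [6, Theorem 3.1]. They place no limit on in-probability statements such as [6, Theorem 4.3]. Under (1), such a statement says only that all labels are correct with probability tending to one, so it does not distinguish between exponents.

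## 6 Proofs

We use three lemmas, proved in Section 6.5. The first collects elementary facts.

**Lemma 6.1.** *The following hold for large $n$ and all $q\in(0,1/2]$.*

1. *$w^2/2\le\beta\le g/2\le\frac12\log(1/q)\le\beta+\log2$ and $g^2/4\le\beta(2+\beta)$. Also $c\ge N$ and $c-\beta\ge N/2$.*
2. *$u_\theta(q)=\beta(q)$ at $\theta=\max\{N,g(q)\}/2$. For $p\in\mathcal P$, the maximum in (2) is attained at some $\theta\in[N/2,L/2]$, and $\nu^2/2\le I_n(p)\le I(p)$.*
3. *$1/2\le r\le1$, $r(q)\to1$ as $q\to0$, and $rg$ is decreasing. Moreover,*
$$\tfrac12\min\{L,n\log4\}\le\Lambda\le\min\{L,n\log2\},$$
*and $\Lambda=(1+o(1))L$ if $L=o(n)$.*

The second lemma reduces the risk of (4) to a calculation for one worker. For $\lambda>0$, define
$$M(q)=\mathbb E\big[(1-q)e^{-\lambda\phi(D)}+qe^{\lambda\phi(D)}\big],\qquad D\sim\mathrm{Binomial}(n-1,q).$$
The parameter $\lambda$ appears only in the analysis, so it may depend on $p$.

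**Lemma 6.2.** *Let $p\in\mathcal P$ and $0<\eta<1/2$. If $\lambda\tau\le\eta\nu$ and $m\lambda\tau\nu\ge8N$, then the estimator (4) satisfies*
$$\mathcal R(\hat y,p)\le e^{-m\lambda\tau\nu/8}\prod_{i=1}^mM(q_i)^{1-\eta}.$$

The third lemma compares $M(q)$ with the worker's contribution to (2).

**Lemma 6.3.** *Fix $0<\eta<1/2$. Let $0<\xi\le1$, $\zeta=(1-\eta)\xi$, $\theta>0$, $q\in(0,1/2]$ and $\bar q=\max\{q,1/n\}$. If $\chi=r$, assume $\xi\le n^{-1/5}$. Suppose that*
$$\eta N/8\le\lambda b-\zeta\theta\le(1-\zeta)N-\eta N/8,\tag{A}$$
$$\lambda\ge(1-\eta/2)\,\xi/2,\tag{B}$$
*and that at least one of the following holds:*
$$\lambda\chi(\bar q)\le1-\xi/2-\eta/4,\tag{C1}$$
$$(\lambda+1)N+1\le\zeta\big(\theta-a(\bar q)\big).\tag{C2}$$
*Then, for all $n\ge n_0(\eta)$,*
$$\log M(q)\le-\zeta u_\theta(q)+3\xi w_*^2+n^{-2}.$$

By (1) and Lemma 6.1, $w_*^2=o(I_n(p))$ uniformly over $\mathcal P$. We use this below without further comment.

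### 6.1 Proof of Theorem 3.1

Let $\theta\in[N/2,L/2]$ attain the maximum in (2). The same $\theta$ works for every rearrangement of $p$.

**Upper Bound.** Fix $0<\eta<1/2$. Take $\xi=1$ and $\lambda=1/2-\eta/4$, and use (4) with
$$\chi=1,\qquad\tau=\nu/\omega,\qquad b=\frac{(1-\eta)\theta+\eta N/2}{\lambda}\ge N.$$
Conditions (A), (B) and (C1) hold. Lemma 6.2 applies for large $n$, because $\lambda\tau\le\nu/\omega$ and $m\lambda\tau\nu\ge\omega L/4$. Therefore
$$\mathcal E(\hat y,p_\sigma)\ge\big((1-\eta)^2-o(1)\big)I_n(p)$$
for every $\sigma$. Since $\eta$ is arbitrary, the upper bound follows.

**Lower Bound.** Each $u_\theta(q_i)$ is a minimum of affine functions of $\theta$ with slopes $0$, $1$ and $-1$. Call a slope active for worker $i$ if its function attains the minimum. Since $\theta$ is a maximizer, the smallest active slopes sum to at most $0$ and the largest sum to at least $0$.

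Switch the workers one at a time from the smallest to the largest active slope. Each switch raises the sum by at most $2$, so at some stage the sum is $0$ or $1$. Let $S_0,S_+,S_-$ be the sets of workers with slopes $0,1,-1$ at that stage. If the sum is $1$, move one worker from $S_+$ to $S_0$. Then $|S_+|=|S_-|$. Since $\theta>0$ and $\beta(q_i)\le L/2$,
$$K:=\sum_{i\in S_0}\beta(q_i)+\sum_{i\in S_+}a(q_i)+\sum_{i\in S_-}c(q_i)\le mI_n(p)+L/2.$$

Let $y$ and $y'$ differ only on item 1, and let $\sigma$ exchange $S_+$ with $S_-$ while fixing $S_0$ pointwise. For every estimator,
$$\max\{\mathcal R(\hat y,p),\mathcal R(\hat y,p_\sigma)\}\ge\frac1{2n}\sum_X\min\{\mathbb P_{p,y}(X),\mathbb P_{p_\sigma,y'}(X)\}.$$
Restrict the sum to those $X$ whose rows equal $y$ on $S_+$ and $y'$ on $S_-$. Under both laws, these rows have probability $\exp\big(-\sum_{S_+}a(q_i)-\sum_{S_-}c(q_i)\big)$.

On the rows in $S_0$, the two laws differ only in the first column. Using $\min\{s,t\}=\sqrt{st}\,e^{-|\log(s/t)|/2}$, the sum over these rows equals
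$$e^{-\sum_{S_0}\beta(q_i)}\;\mathbb E\exp\Big(-\frac12\Big|\sum_{i\in S_0}\varepsilon_ig(q_i)\Big|\Big),$$
where the $\varepsilon_i$ are independent uniform signs. Lemma 6.1 gives $g(q_i)^2/4\le L\beta(q_i)$ for large $n$. By the Jensen and Cauchy–Schwarz inequalities, the expectation is at least $e^{-\sqrt{LK}}$.

The maximal risk is therefore at least $(2n)^{-1}e^{-K-\sqrt{LK}}$. Since $N\le L=o(mI_n(p))$, this proves the lower bound. ∎

### 6.2 Proof of Theorem 4.1

Fix $q_0$, to be chosen at the end, and write $\beta_0=\beta(q_0)$ and $r_0=r(q_0)$. Since $N\le x\le L=o(m)$, we have
$$k\to\infty,\qquad k=o(m),\qquad(m-k)\beta_0=(1+o(1))\,kx/2.$$
Both crowds lie in $\mathcal P$ for large $n$ because $\nu\to0$.

Put $\theta_0=\min\{L/2,a(q_0)\}$. By Lemma 6.1, for large $n$,
$$u_{N/2}(1/n)\ge N/2-1,\qquad u_{\theta_0}(\rho)\ge\theta_0-1,\qquad u_{N/2}(q_0)=u_{\theta_0}(q_0)=\beta_0.$$
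Here we used $c(\rho)\ge L$ and $c(q_0)-\theta_0\ge g(q_0)$. Consequently,
$$mI_n(p^B)\ge(1-o(1))\frac{k(N+x)}2,\qquad mI_n(p^A)\ge(1-o(1))\frac{k(2\theta_0+x)}2.\tag{5}$$

Let $y$ and $y'$ differ only on item 1. The event that every expert reports exactly $y$ has probability at least $4^{-k}$ under $(p^A,y)$, and at least $(en)^{-k}$ under $(p^B,y')$. Let $P$ and $P'$ be the laws of the ordinary workers' answers under $y$ and $y'$. Let $G$ be the set of their answers for which $\hat y_1=y_1'$ when every expert reports $y$.

If $P'(G)\le1/2$, then $\mathcal R(\hat y,p^B)\ge(2n)^{-1}(en)^{-k}$. Thus $m\mathcal E(\hat y,p^B)\le(1+o(1))kN$, and (5) gives the first alternative.

Suppose instead that $P'(G)>1/2$. Under $P'$, the variable $\log(P'/P)$ is a sum of $m-k$ bounded i.i.d. terms with mean $(1-2q_0)g(q_0)=2\beta_0/r_0$. By Chebyshev's inequality, it is at most $(1+o(1))kx/r_0$ with $P'$-probability at least $3/4$. Hence
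$$P(G)\ge\tfrac14e^{-(1+o(1))kx/r_0}.$$
We have $\mathcal R(\hat y,p^A)\ge n^{-1}4^{-k}P(G)$ and $N+k=o(kx)$. So (5) gives
$$\frac{\mathcal E(\hat y,p^A)}{I_n(p^A)}\le(1+o(1))\frac{2x}{2r_0\theta_0+r_0x}.$$

It remains to choose $q_0$ so that the lower limit of $(2r_0\theta_0+r_0x)/(\Lambda+x)$ exceeds $1/(1+\eta)$.

If $L/n\to0$, then $2\theta_0=L\ge\Lambda$ for large $n$. We take $q_0$ small enough that $r_0$ is close to $1$.

Otherwise $\Lambda$ is of order $n$, and $x=o(\Lambda)$. The functions $r(q)\min\{L/n,-2\log(1-q)\}$ converge uniformly to a continuous function on $(0,1/2]$, whose supremum is $\lim\Lambda/n$. We take $q_0<1/2$ at which this supremum is nearly attained. ∎

### 6.3 Proof of Theorem 3.2

Let $b=\sqrt{N\Lambda}$ and $\xi=2N/(N+b)=2b/(b+\Lambda)$. We must show that the optimal ratio is $(1+o(1))\xi$. The three special cases then follow from Lemma 6.1(3).

**Lower Bound on the Risk.** If $\rho>1/n$, then $\xi=1$, and Theorem 3.1 bounds the ratio by $1+o(1)$ because $\mathcal P$ is closed under permutations. If $\rho\le1/n$, apply Theorem 4.1 with $x=b$ along subsequences on which $L/n$ converges.

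**Upper Bound on the Risk.** Use the parameters in Section 4.2. We record that
$$\xi b/2=(1-\xi/2)N,\qquad\xi\Lambda/2=(1-\xi/2)b,\qquad\xi\Lambda\ge b\ge N,\qquad\xi\ge n^{-1/2}.\tag{6}$$
If $\chi=r$, then $\Lambda\ge\sqrt n/2$. In that case $b/N\to\infty$, and $\xi\le n^{-1/5}$ for large $n$.

Fix $p\in\mathcal P$ and $0<\eta<1/2$. Let $\theta\in[N/2,L/2]$ attain the maximum in (2), put $\zeta=(1-\eta)\xi$, and choose
$$\lambda=\max\{\lambda_1,\lambda_2\},\qquad\lambda_1=\frac{\zeta\theta+\eta N/8}{b},\qquad\lambda_2=(1-\eta/2)\frac\xi2.$$

*Conditions (A) and (B).* Condition (B) and the left inequality in (A) are immediate. The right inequality in (A) holds for $\lambda_1$ because $1-\zeta\ge\eta$. It holds for $\lambda_2$ because (6) gives
$$\lambda_2b-\zeta\theta\le(1-\xi/2)N-\eta N/4-\zeta N/2\le(1-\zeta)N-\eta N/4.$$

*Workers with $2\theta\chi(\bar q)\le(1+\eta/4)\Lambda$.* By (6),
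$$\lambda_1\chi(\bar q)\le(1-\eta)(1+\eta/4)(1-\xi/2)+\eta/8\le1-\xi/2-\eta/4.$$
Also $\lambda_2\chi(\bar q)\le1/2-\eta/4$. Hence (C1) holds. When $L\le\sqrt n$, this case covers every worker for large $n$, since $2\theta\le L=(1+o(1))\Lambda$.

*The remaining workers.* Now $\chi=r$, and (3) gives
$$2\theta\,r(\bar q)>(1+\eta/4)\Lambda\ge(1+\eta/4)\,r(\bar q)\min\{L,2a(\bar q)\}.$$
Since $2\theta\le L$, the minimum must be $2a(\bar q)$. It follows that $\theta-a(\bar q)\ge\eta\theta/5$.

The same display gives $\theta\ge\Lambda/2$. Hence $\zeta\theta\ge b/4$ by (6), and $N=o(\zeta\theta)$. By (A), $\lambda N\le2\zeta\theta N/b=o(\zeta\theta)$. Thus (C2) holds for large $n$.

*Conclusion.* By (A), (B) and (6),
$$\frac\xi4\le\lambda\le\frac{\xi L}{2b}+1\le\frac{2L}\Lambda.$$
Therefore $\lambda\tau\le2\nu/\omega$ and $m\lambda\tau\nu\ge\omega\xi\Lambda/4\ge\omega N/4$, so Lemma 6.2 applies. Together with Lemma 6.3, it yields
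$$\mathcal E(\hat y,p)\ge(1-\eta)\big(\zeta I_n(p)-3\xi w_*^2-n^{-2}\big)\ge\big((1-\eta)^2-o(1)\big)\,\xi I_n(p),$$
uniformly over $\mathcal P$. The estimator depends on neither $p$ nor $\eta$, so we may let $\eta\to0$. ∎

### 6.4 Proof of Theorem 3.3

Let $\xi=2N/(N+L)$.

**Lower Bound on the Risk.** If $\rho>1/n$, then $\xi=1$, and the claim follows from Theorem 3.1 and $I_n\le I$.

Otherwise, take $\lfloor m/2\rfloor$ workers with error rate $1/n$ and equally many with error rate $\rho$. Give any remaining worker error rate $1/2$. This crowd lies in $\mathcal P$ for large $n$. For every $\theta$,
$$u_\theta(1/n)+u_\theta(\rho)\le c(1/n)+a(\rho)\le N+3,$$
whereas $\beta(1/n)+\beta(\rho)\ge(N+L)/2-2$. Thus $I_n(p)\le(1+o(1))\xi I(p)$. By Theorem 3.1, every estimator has exponent at most $(1+o(1))\xi I(p)$ on some rearrangement of $p$.

**Upper Bound on the Risk.** Use $b=N$, $\tau=\nu/\omega$ and $\chi=1$. Fix $0<\eta<1/2$, put $\zeta=(1-\eta)\xi$, and take $\lambda=1-\xi/2-\eta/4$. Conditions (B) and (C1) hold. Since $\xi L/2=(1-\xi/2)N$, every $\theta\in[N/2,L/2]$ satisfies
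$$\eta N/4\le\lambda N-\zeta\theta\le(1-\zeta)N-\eta N/4.$$
So (A) holds for all these $\theta$, and we may choose $\theta=\max\{N,g(q_i)\}/2$ separately for each worker. Lemmas 6.1(2) and 6.3 then give
$$\log M(q_i)\le-\zeta\beta(q_i)+3\xi w_*^2+n^{-2}.$$
Lemma 6.2 applies as in Section 6.1. Its leading factor absorbs the terms $n^{-2}$, because $\lambda\tau\nu/8\ge\nu^2/(32N)\ge n^{-2}$. Hence
$$\mathcal E(\hat y,p)\ge\big((1-\eta)^2-o(1)\big)\,\xi I(p)$$
uniformly over $\mathcal P$. Let $\eta\to0$. ∎

### 6.5 Proof of Technical Lemmas

**Proof of Lemma 6.1.** We have
$$\beta=\log\cosh(g/2),\qquad2\beta=\sum_{l\ge1}\frac{w^{2l}}l,\qquad wg=\sum_{l\ge1}\frac{2w^{2l}}{2l-1}.\tag{7}$$

*Part 1.* The first chain of inequalities follows from (7) and the definitions. Integrating $\tanh t\ge t/\sqrt{1+t^2}$ gives $\log\cosh t\ge\sqrt{1+t^2}-1$, and hence $g^2/4\le\beta(2+\beta)$. Next, $e^{-c}=q(1-q)^{n-1}\le1/n$. Finally,
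$$c-\beta=\log2-\tfrac12\log\big(q(1-q)^{2n-3}\big)\ge c/2\ge N/2.$$

*Part 2.* At $\theta=\max\{N,g\}/2$, we have $a+\theta\ge g/2\ge\beta$. We also have $c-N/2\ge\beta$ and $c-g/2\ge\beta$, so $u_\theta=\beta$.

For $\theta\le N/2$, the third term of $u_\theta(q_i)$ is at least the first, so $u_\theta(q_i)$ is nondecreasing in $\theta$. For $\theta\ge L/2$, the second term is at least the first, so it is nonincreasing. Hence a maximizer lies in $[N/2,L/2]$.

The bound $I_n\le I$ is clear. Also $u_{N/2}\ge\min\{\beta,N/2\}\ge w^2/2$, so Jensen's inequality gives $I_n(p)\ge\nu^2/2$.

*Part 3.* Comparing coefficients in (7) gives $1/2\le r\le(1+w^2)/2$. The function $rg=2\beta/w$ increases with $w$, so it decreases with $q$. As $q\to0$, both $2\beta$ and $g$ equal $\log(1/q)+O(1)$, so $r\to1$.

The bound $\Lambda\le L$ is clear, and taking $q=1/2$ in (3) gives the lower bound. Since $\log_2(1+w)\ge w$,
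$$2r(q)a(q)\le(1+w^2)(1-w)\,n\log2\le n\log2.$$
If $L=o(n)$, then for each fixed $q$ we have $\Lambda\ge r(q)L$ for large $n$. Letting $q\to0$ gives $\Lambda/L\to1$. ∎

**Proof of Lemma 6.2.** Fix $y$, $j$ and a labeling $z$ with $z_j\ne y_j$. Let $s=d_H(y,z)$. Write $T_j(z)-T_j(y)=\sum_iF_i+\tau Z$, where
$$Z=\sum_{i=1}^m\big(d_H(X_i,y)-d_H(X_i,z)\big)$$
and $F_i$ is the contribution of worker $i$ to the terms involving $\phi$.

If $X_{ij}=y_j$, then $F_i=-\phi(D)$, where $D$ counts disagreements with $y$ on the other items. Otherwise $F_i=\phi(D')$, where $D'$ counts disagreements with $z$ on the other items. Both counts are independent of $X_{ij}$. Since $q_i\le1/2$, the count $D'$ stochastically dominates $D$. The function $\phi$ is nonincreasing, because $h$ is decreasing and $h(1/n)\le N\le b$. Hence $\mathbb Ee^{\lambda F_i}\le M(q_i)$.

The variable $Z$ is a sum of $ms$ independent signs, and $\mathbb EZ\le-ms\nu$. Put $\mu=(1-\eta)\lambda\tau/\eta\le\nu$. Hoeffding's lemma [8] gives
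$$\mathbb Ee^{\mu Z}\le e^{-ms(\mu\nu-\mu^2/2)}\le e^{-ms\mu\nu/2}.$$
Apply Markov's inequality with parameter $(1-\eta)\lambda$, followed by Hölder's inequality. This gives
$$\mathbb P\big(T_j(z)\ge T_j(y)\big)\le\big(\mathbb Ee^{\lambda\sum_iF_i}\big)^{1-\eta}\big(\mathbb Ee^{\mu Z}\big)^\eta\le e^{-2\gamma s}\prod_iM(q_i)^{1-\eta},$$
where $\gamma=m\lambda\tau\nu/8\ge N$. A union bound over $z$ finishes the proof, since
$$\sum_{s=1}^n\binom{n-1}{s-1}e^{-2\gamma s}=e^{-2\gamma}(1+e^{-2\gamma})^{n-1}\le e^{-\gamma}.\qquad∎$$

**Proof of Lemma 6.3.** All estimates below are uniform in every parameter except $\eta$. Put
$$V=e^{-\zeta u_\theta(q)}=\max\big\{e^{-\zeta\beta(q)},\,e^{-\zeta(a(q)+\theta)},\,e^{-\zeta(c(q)-\theta)}\big\}$$
and $\pi=\mathbb P(D=0)=(1-q)^{n-1}$. Note that $1-\pi\le\min\{1,nq\}=q/\bar q$. Let $\bar M$ be the expectation defining $M(q)$, taken conditionally on $D\ge1$. Then
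$$M(q)=e^{-a(q)-\lambda b}+e^{-c(q)+\lambda b}+(1-\pi)\bar M.$$

*Step 1: flawless records.* We have $e^{-a}\le\pi$ and $ne^{-c}=nq\pi\le1$. Applying (A) to the first two terms gives
$$M(q)\le\kappa V+(1-\pi)\bar M,\qquad\kappa=n^{-\eta/8}\big(\pi^{1-\zeta}+(nq\pi)^{1-\zeta}\big)\le2n^{-\eta/8}.\tag{8}$$
If $q>N^2/n$, then $\pi\le e^{-N^2/2}$. Since $1-\zeta\ge\eta$, this gives $\kappa\le n^{-4}$.

If $q\le N^2/n$, the weighted AM–GM inequality gives $\pi^{1-\zeta}\le\pi+\zeta$. Hence $\kappa\le(\pi+\zeta)/4$ for large $n$.

*Step 2: the case (C2).* Since $\phi(d)\le N$ for $d\ge1$, we have $\bar M\le e^{\lambda N}$. Also $c(q)\le a(\bar q)+N+\log(\bar q/q)$. Condition (C2) therefore gives
$$V\ge e^{\zeta(\theta-c(q))}\ge(q/\bar q)\,e^{\lambda N+1}\ge e\,(1-\pi)\bar M.$$
By (8), $M(q)\le V$, as required. From now on we assume (C1), which implies $\lambda\le2$.

*Step 3: concentration of the weight.* We claim that, given $D\ge1$, the following holds with probability at least $1-n^{-8}$:
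$$\phi(D)=(1+o(1))\,h(\bar q),\quad\text{or else}\quad w<2w_*\ \text{ and }\ \phi(D)=0.\tag{9}$$

Suppose first that $q\le N^2/n$. Conditioning on the position of the first mistake shows that $D$, given $D\ge1$, is dominated by $1+\mathrm{Binomial}(n-1,q)$. By Chernoff's bound, $D\le N^3$ with the required probability. Both $\phi(D)$ and $h(\bar q)$ are then $(1+o(1))N$.

Suppose next that $q>N^2/n$ and $w\ge w_*/2$. Then $\mathbb P(D\ge1)\ge1/2$ and $nqw^2\ge N^2/16$. Chernoff's bound gives
$$|D/n-q|\le N^{-1/4}qw$$
except with probability $e^{-\Omega(N^{3/2})}$. On this event, $1-2D/n=(1+o(1))w$. Differentiating and using $g\ge2w$ and $\beta\ge w^2/2$ gives $|(\log h)'(q)|\le3/(qw)$ for both choices of $h$. Thus $h(D/n)=(1+o(1))h(q)$, and (9) follows.

Finally, if $w<w_*/2$, Hoeffding's inequality gives $\phi(D)=0$ except with probability $e^{-\Omega(N^2)}$. This proves the claim.

Since $\lambda\phi(D)\le2N$ when $D\ge1$, the failure of (9) contributes at most $n^{-6}$ to $\bar M$.

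*Step 4: the gain from a typical weight.* The function
$$H(t)=-\log\big((1-\bar q)e^{-t}+\bar qe^t\big)$$
is concave, vanishes at $0$ and $g(\bar q)$, and equals $\beta(\bar q)$ at $g(\bar q)/2$. For $t\ge0$, we have $(1-q)e^{-t}+qe^t\le e^{-H(t)}$. Put
$$t_0=(1-2\eta/3)\,\xi h(\bar q)/2,\qquad t_1=(1-\xi/2)\,g(\bar q).$$
When the first alternative in (9) holds, (B) and (C1) give $\lambda\phi(D)\in[t_0,t_1]$.

If $w<2w_*$, it follows that $\bar M\le1+n^{-6}$. In this case we also have $V\ge e^{-\zeta\beta(q)}\ge e^{-3\xi w_*^2}$ and $\kappa\le n^{-4}$. So (8) proves the lemma.

Assume now that $w\ge2w_*$. Concavity gives $H(t_1)\ge\xi\beta(\bar q)$. If $\chi=1$, it also gives $H(t_0)\ge(1-2\eta/3)\xi\beta(\bar q)$. If $\chi=r$, put $\bar w=1-2\bar q$. Hoeffding's lemma gives $H(t_0)\ge\bar wt_0-t_0^2/2$, where
$$\bar wt_0=(1-2\eta/3)\,\xi\beta(\bar q),\qquad t_0/\bar w\le\xi\beta(\bar q)/\bar w^2=O(\xi N)=o(1).$$
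In either case, $H\ge(1-3\eta/4)\xi\beta(\bar q)$ on $[t_0,t_1]$. Since $\beta(\bar q)\le N/2$, we conclude that
$$\bar M\le(1+n^{-4})\exp\big(-(\zeta+\eta\xi/4)\,\beta(\bar q)\big).\tag{10}$$

*Step 5: combining the bounds.* If $q>N^2/n$, then $\bar q=q$, and (8) and (10) give $M(q)\le(1+2n^{-4})V$.

If $q\le N^2/n$, then $\beta(\bar q)\ge4/\eta$ for large $n$. Moreover, $\beta(q)-\beta(\bar q)\le\frac12\log(\bar q/q)$ and $1-\pi\le q/\bar q$, so
$$\sqrt{1-\pi}\;e^{-\zeta\beta(\bar q)}\le e^{-\zeta\beta(q)}\le V.$$
Therefore (10) gives
$$(1-\pi)\bar M\le(1+n^{-4})\sqrt{1-\pi}\;e^{-\zeta}\,V\le(1+n^{-4})\Big(1-\frac{\pi+\zeta}4\Big)V.$$
Adding $\kappa V\le(\pi+\zeta)V/4$ yields $M(q)\le(1+n^{-4})V$. ∎

## References

[1] D. Berend and A. Kontorovich. Consistency of weighted majority votes. arXiv:1312.0451, 2013.

[2] L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24, 1996.

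[3] W.-N. Chen and I.-H. Wang. Anonymous heterogeneous distributed detection: optimal decision rules, error exponents, and the price of anonymity. arXiv:1805.03554, 2018.

[4] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Journal of the Royal Statistical Society, Series C*, 28, 1979.

[5] M. Feder and N. Merhav. Universal composite hypothesis testing: a competitive minimax approach. *IEEE Transactions on Information Theory*, 48, 2002.

[6] C. Gao, Y. Lu and D. Zhou. Exact exponent in optimal rates for crowdsourcing. *ICML*, 2016. arXiv:1605.07696.

[7] C. Gao and D. Zhou. Minimax optimal convergence rates for estimating ground truth from crowdsourced labels. arXiv:1310.5764, 2013.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[9] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 1990.

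[10] M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. arXiv:1812.08078, 2018.

[11] S. Nitzan and J. Paroush. Optimal decision rules in uncertain dichotomous choice situations. *International Economic Review*, 23, 1982.

[12] H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 1951.

[13] Y. Zhang, X. Chen, D. Zhou and M. I. Jordan. Spectral methods meet EM: a provably optimal algorithm for crowdsourcing. *Journal of Machine Learning Research*, 17, 2016.
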